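# The attainable cost distributions for defending a currency peg

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central bank trades in order to hold an exchange rate inside a target zone. Neuman, Schied, Weng, and Xue minimized the expected cost of such a defense under linear permanent price impact and quadratic slippage. A bank with limited resources, however, must control the whole distribution of its cost. For a fixed horizon and without discounting, we determine exactly which distributions it can match or improve upon. They are given by the sample sizes of sequential tests for a Brownian drift with level at most $p$, where $p$ is the survival probability of the peg under a constant baseline strategy. In particular, with a normalized budget $r^2$, the maximal survival probability is $\Phi(\Phi^{-1}(p)+r)$, and an explicit feedback strategy attains it. The characterization extends to arbitrary Borel targets in Wiener space, so that the Gaussian isoperimetric inequality becomes an equality for every set when shifts must be adapted. For an exponential horizon and a running cap on costs, we find the optimal exponential decay rate of the ruin probability. With discounting, it is four times the rate of the strategy that minimizes expected costs.

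**Key words.** Currency peg, price impact, finite reserves, sequential test, inverse first-passage problem, Gaussian isoperimetry

**MSC subject classifications.** 93E20, 91G80, 60G40, 62L10, 60G15

## 1 Introduction

A currency peg is a promise by a central bank to keep an exchange rate between announced limits. The promise lasts only as long as the bank can bear its cost. Britain left the European Exchange Rate Mechanism in 1992 after a rapid loss of reserves, and Switzerland gave up its floor in 2015 after an enormous growth of its foreign holdings.

Motivated by these episodes, Neuman, Schied, Weng, and Xue [22] studied a bank that moves the exchange rate through its price impact and pays for inventory and slippage. They minimized the expected cost by means of the state constraint theory of Lasry and Lions [19]. In their solution the peg never fails, but the realized cost is unbounded. This leaves open the questions raised by the historical examples. How likely is a peg to survive if resources are limited, and how should the bank then trade? More generally, which distributions of the cost are within its reach?

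The goal of this paper is to answer these questions. For a fixed horizon and undiscounted costs, Theorem 2.1 gives a necessary and sufficient condition for the existence of a strategy that meets a whole prescribed schedule of budgets and confidence levels. After an affine normalization of costs, the trend, the band, the starting point, and the horizon enter this condition only through one number $p$. The control problem turns out to be equivalent to the design of a sequential test of level $p$. Existence in general is in the weak formulation of stochastic control, while all explicit strategies below are strong solutions.

As consequences, we obtain closed formulas for the optimal defense with a fixed budget, also against a speculator with a budget of her own, and an integral test for the attainable tails of the cost. Theorem 2.5 extends the characterization from the target zone to every Borel set of paths. Finally, we return to the random horizon and the discounting of [22]. There our results concern exponential rates only. They show that, as the tolerated ruin probability tends to zero, the strategy of [22] requires four times the reserves that are necessary.

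Target zones have been studied through equilibrium models [16], also with limited reserves [17], through impulse control [14], and as a game against a speculator [21]. The control-theoretic work optimizes expectations. So do the classical results on steering Brownian motion with minimal energy, such as Föllmer's drift [10] and the pursuit strategy of Lifshits and Setterqvist [20]. Beigi et al. [4] move most Gaussian samples into a set of measure $p$ by online shifts of size $O(\sqrt{\log(1/p)})$. The upper bound in our fixed-budget formula is a continuous-time version of the adaptive Neyman–Pearson lemma of Kumar, Levine, and Feizi [18]; see [11] for the use of that classical lemma in hedging. For half-spaces, a deterministic shift attains the bound; see, e.g., [1].

Our construction lets the energy spent by the bank serve as the clock of a sequential test. The control is chosen so that the conditional survival probability of the peg always equals the conditional rejection probability of the test. The closest earlier idea is Eldan's [7] coupling, through a time change, of the conditional probabilities of a set and of a half-space. The normal quantile of a conditional probability also drives the Borell–Ehrhard game [25]. We use the existence theorem for the inverse first-passage problem [2, 6]. Extremal properties of its solutions appear in [3], and stochastic ordering arguments like those in Lemma 4.2 appear in [15]. Tests of power one, and their connection with the iterated logarithm, go back to [8, 23].

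## 2 Model setup and main results

Let $D=(\beta_-,\beta_+)$ be a bounded interval, $x\in D$, and $\sigma,\gamma,\eta>0$. The trend $b:\mathbb R\to\mathbb R$ is bounded and Lipschitz continuous. A *strategy* consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ in that filtration, and a progressively measurable trading rate $u$. As long as $\int_0^tu(s)^2ds<\infty$, the exchange rate and the accumulated cost are
$$X(t)=x+\sigma B(t)+\int_0^t\big(b(X(s))+\gamma u(s)\big)\,ds,\qquad S(t)=\int_0^t\big(\alpha u(s)+\eta u(s)^2\big)\,ds .$$
The weight $\alpha\in\mathbb R$ of the inventory equals $1$ in [22]. For a horizon $T>0$, the *cost of the defense* is $K=S(T)$ if $\int_0^Tu(s)^2ds<\infty$ and $X(t)\in D$ for all $t\le T$. Otherwise we put $K=+\infty$. Thus a strategy is allowed to fail.

To complete the square, we set
$$v=\frac\gamma\sigma\Big(u+\frac\alpha{2\eta}\Big),\quad C(t)=\int_0^tv(s)^2ds,\quad \kappa=\frac{\eta\sigma^2}{\gamma^2},\quad a=\frac{\alpha^2}{4\eta\kappa},\quad b_0=b-\frac{\alpha\gamma}{2\eta}.$$
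Then
$$dX=b_0(X)\,dt+\sigma(dB+v\,dt),\qquad S(t)=\kappa\big(C(t)-at\big).\tag{2.1}$$
We describe strategies by $v$ and call $C$ their *energy*. The *normalized cost* $\mathcal E=K/\kappa+aT$ equals $C(T)$ if the defense succeeds and $+\infty$ otherwise.

Let $h(t,z)$ be the probability that, under the baseline strategy $v=0$, the rate started from $z$ at time $t$ stays in $D$ during $[t,T]$. We put
$$p=h(0,x)\in(0,1).$$

Next, a *test* is a stopping time $N\in[0,\infty]$ on a filtered probability space carrying a Brownian motion $W$. One observes $Y(s)=W(s)+s$ and rejects, at time $N$, the hypothesis that $Y$ has no drift. The *level* of the test is the probability of rejection under that hypothesis,
$$\ell(N)=\mathbb E\big[L(N);\,N<\infty\big],\qquad L(s)=e^{-W(s)-s/2}.$$
A *boundary* is a lower semicontinuous function $g:[0,\infty)\to[-\infty,\infty]$. It defines the test $N_g=\inf\{s>0:Y(s)\ge g(s)\}$. By Girsanov's theorem, the level of $N_g$ is
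$$\pi(g)=\mathbb P\big[W(s)\ge g(s)\text{ for some }s>0\big].$$
We also need the function
$$H(s,y)=\mathbb P\big[y+W(s'-s)\ge g(s')\text{ for some }s'\ge s\big].\tag{2.2}$$

Let $F:[0,\infty)\to[0,1]$ be nondecreasing and right-continuous with $F(0)=0$. We allow $F(\infty)<1$. The existence theorem for the inverse first-passage problem [2, 6] provides a boundary whose first passage time by $W$ has distribution function $F$. Adding $s$ to it gives a boundary $g_F$ with $\mathbb P[N_{g_F}\le c]=F(c)$ for all $c$. Here is our main result.

**Theorem 2.1.** *For every such $F$, the following conditions are equivalent.*

*(a) There is a strategy with $\mathbb P[\mathcal E\le c]\ge F(c)$ for all $c\ge0$.*

*(b) There is a test with $\ell(N)\le p$ and $\mathbb P[N\le c]\ge F(c)$ for all $c\ge0$.*

*(c) $\pi(g_F)\le p$.*

*Moreover, let $g$ be a boundary with $g(0)>0$ and $\pi(g)=p$. Then (2.1) with the feedback*
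$$v(t)=\frac{\sigma h_x(t,X(t))}{H_y(C(t),\Xi(t))},\qquad \Xi(t)=\int_0^tv\,dB+C(t),\tag{2.3}$$
*has a unique maximal strong solution. If we put $v=0$ after its lifetime, then $\mathcal E$ has exactly the law of $N_g$.*

**Remark 2.2.** The equivalence of (a) and (b) does not need $F(0)=0$. Consider any criterion that depends only on the law of $K$ and is monotone in the stochastic order, such as Value at Risk, Expected Shortfall, or expected disutility. Its infimum over all strategies therefore equals its infimum over the variables $\kappa(N-aT)$ with $\ell(N)\le p$.

For instance, the linear boundary $g(s)=\log(1/p)+s/2$ has $H(s,y)=pe^{y-s/2}$ for $y<g(s)$. Then (2.3) is Föllmer's drift $\sigma h_x/h$, which minimizes the expected cost. Its normalized cost is inverse Gaussian with mean $2\log(1/p)$.

A test with a fixed sample size solves the problem of a limited budget. Let $\Phi$ be the standard normal distribution function and $q=\Phi^{-1}(h)$.

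**Corollary 2.3.** *Let $R>-\kappa aT$ and $r=\sqrt{R/\kappa+aT}$.*

*(a) The maximal probability of holding the peg until $T$ at a terminal cost of at most $R$ is*
$$\max\mathbb P[K\le R]=\Phi\big(\Phi^{-1}(p)+r\big).\tag{2.4}$$
*It is attained by*
$$v(t)=\sqrt{r^2-C(t)}\;\sigma q_x(t,X(t)),\tag{2.5}$$
*with $v=0$ once $X$ has left $D$. This strategy satisfies $S(T)=R$ almost surely.*

*(b) Suppose that a speculator adds a progressively measurable drift $\sigma w$ to $X$, subject to $\int_0^Tw^2dt\le\tilde r^2$ almost surely, where $\tilde r>0$. Against every such $w$, the unchanged feedback (2.5) achieves*
$$\mathbb P[K\le R]\ge\Phi\big(\Phi^{-1}(p)+r-\tilde r\big).$$
*The feedback $w(t)=-(\tilde r^2-\int_0^tw^2ds)^{1/2}\sigma q_x(t,X(t))$, used until $X$ leaves $D$, enforces the reverse inequality against every strategy with $S(T)\le R$ almost surely.*

So one strategy is minimax for all sizes of attack, and the bank does not need to know $\tilde r$. For $\alpha=0$ the cost $S$ is nondecreasing, and the budget is then respected at all times.

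By (2.4), we always have $\mathbb P[\mathcal E>c]\ge\Phi(-\Phi^{-1}(p)-\sqrt c)$. The next result shows how closely a single strategy can approach this bound for all large budgets at once.

**Corollary 2.4.** *Let $\psi:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\psi(c)\le c^{1/4}$ for large $c$. There is a strategy with $\mathbb P[\mathcal E>c]\le\Phi(\psi(c)-\sqrt c)$ for all large $c$ if and only if*
$$\int_1^\infty\psi(c)e^{-\psi(c)^2/2}\,\frac{dc}c<\infty .\tag{2.6}$$

Such a strategy holds the peg with probability one. The critical size of $\psi$ is $\sqrt{2\log\log c}$.

The characterization does not depend on the shape of the target. Let $\mu$ be Wiener measure on $C_0([0,T];\mathbb R^d)$, let $B$ and $v$ be $d$-dimensional, and write $B^v=B+\int_0^\cdot v\,dt$. For a Borel set $A$, put $\mathcal E_A=\int_0^T|v|^2dt$ if this integral is finite and $B^v\in A$, and put $\mathcal E_A=\infty$ otherwise.

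**Theorem 2.5.** *For every Borel set $A$ with $p=\mu(A)\in(0,1)$, conditions (a)–(c) of Theorem 2.1 are equivalent with $\mathcal E_A$ in place of $\mathcal E$. In particular, for $r>0$,*
$$\max\Big\{\mathbb P[B^v\in A]:\int_0^T|v|^2dt\le r^2\text{ a.s.}\Big\}=\Phi\big(\Phi^{-1}(\mu(A))+r\big).\tag{2.7}$$
*The supremum over those $v$ that are adapted to $B$ has the same value.*

This covers several currencies, moving bands, and path-dependent targets. If $\mathcal K$ is the Cameron–Martin unit ball, the event in (2.7) is contained in $\{B\in A+r\mathcal K\}$. Hence (2.7) implies the isoperimetric inequality $\mu(A+r\mathcal K)\ge\Phi(\Phi^{-1}(\mu(A))+r)$ of [5, 24]. The deficit of a set in that inequality is exactly the advantage of knowing the future.

We now turn to the horizon used in [22]. Strategies are defined on $[0,\infty)$, the time $\tau$ is independent and exponential with parameter $\theta>0$, and $\rho\ge0$ is a discount rate. For reserves $R>0$, the ruin time and the ruin probability are
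$$\tau_R=\inf\Big\{t:X(t)\notin D\text{ or }\int_0^te^{-\rho s}(\alpha u+\eta u^2)\,ds>R\Big\},\qquad \Psi(u,R)=\mathbb P[\tau_R\le\tau].$$
Let $\lambda>0$ and $\varphi>0$ be the principal Dirichlet eigenvalue and eigenfunction on $D$, so that $\frac{\sigma^2}2\varphi''+b_0\varphi'=-\lambda\varphi$. We normalize $\max\varphi=1$.

**Theorem 2.6.** *(a) Let $m$ be the unique positive root of $\lambda m-\frac{am}{2(m+1)}=\theta$. Then*
$$\lim_{R\to\infty}\frac1R\log\inf_u\Psi(u,R)=\begin{cases}-\dfrac{m}{2\kappa(m+1)}&\text{if }\rho=0,\\[2mm]-\dfrac1{2\kappa}&\text{if }\rho>0.\end{cases}$$
*For $\rho=0$, the stationary feedback $v=(m+1)\sigma\varphi'(X)/\varphi(X)$ attains this rate.*

*(b) Let $\alpha=1$ and $\rho>0$, and suppose in addition that $b\in C^2$. Then the strategy $\widehat u$ of [22], which minimizes expected costs, satisfies*
$$\lim_{R\to\infty}\frac1R\log\Psi(\widehat u,R)=-\frac1{8\kappa}.$$

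## 3 Numerical illustration

Since only $p$ matters, one table serves all markets with the same baseline probability. We take $p=0.01$. This is approximately the value for $\alpha=0$, $b=0$, and a centered band of width $\sigma\sqrt T$.

By Remark 2.2, the strategy with the smallest expected cost exceeds the normalized budget $r^2$ with probability
$$\Phi\Big(\frac{\log(1/p)}r-\frac r2\Big)-\frac1p\,\Phi\Big(-\frac{\log(1/p)}r-\frac r2\Big).$$
The table compares this with the smallest possible probability of failure or overrun, given by (2.4).

| Budget $r^2$ | 9 | 16 | 25 | 36 | 49 |
|---|---|---|---|---|---|
| Smallest expected cost | 0.39 | 0.12 | 0.026 | $4.5\cdot10^{-3}$ | $6.3\cdot10^{-4}$ |
| Strategy (2.5) | 0.25 | 0.047 | 0.0038 | $1.2\cdot10^{-4}$ | $1.5\cdot10^{-6}$ |

## 4 Proofs

We work in the setting of Theorem 2.5, with $C(t)=\int_0^t|v|^2ds$. The peg is the case in which $d=1$ and $A$ consists of the driving paths for which the baseline rate stays in $D$. We first turn strategies into tests.

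**Lemma 4.1.** *Let $A$ be a Borel set and $v$ a strategy. On an extension of the probability space there is a Brownian motion $W$ with the following properties. We have $W(C(t))=\int_0^tv\cdot dB$ whenever $C(t)<\infty$, and $N=\mathcal E_A$ is a test with $\ell(N)\le\mu(A)$. In particular,*
$$\mathbb P[\mathcal E_A\le r^2]\le\Phi\big(\Phi^{-1}(\mu(A))+r\big),\qquad r>0.\tag{4.1}$$

*Proof.* Let $t_s=\inf\{t:C(t)>s\}\wedge T$ and $C^*=\sup_sC(t_s)$. The process $C$ is left-continuous, and its only possible discontinuity is a jump to $\infty$. Hence $C(t_s)=s\wedge C^*$, and $M(s)=\int_0^{t_s}v\cdot dB$ is a continuous $(\mathcal F_{t_s})$-martingale with quadratic variation $s\wedge C^*$.

Take an independent Brownian motion $W'$ and enlarge $(\mathcal F_{t_s})$ by its filtration. By Lévy's theorem, $W(s)=M(s)+\int_0^s1_{\{s'>C^*\}}dW'(s')$ is a Brownian motion. The asserted identity holds because the stochastic integral is constant on intervals where $C$ is constant.

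The event $\{N\le s\}$ belongs to $\mathcal F_T$ and is contained in $\{t_s=T\}$, so $N$ is a stopping time. Put $v^k=v1_{[0,t_k]}$. On $\{N\le k\}$ we have $v^k=v$, and Girsanov's theorem gives
$$\mathbb E[L(N);N\le k]\le\mathbb E\Big[e^{-\int_0^Tv^k\cdot dB-\frac12\int_0^T|v^k|^2dt};\,B^{v^k}\in A\Big]=\mu(A).$$
Letting $k\uparrow\infty$ yields $\ell(N)\le\mu(A)$.

By optional stopping, $\mathbb E[L(r^2);N\le r^2]\le\mu(A)$. Among all events $E$ with $\mathbb E[L(r^2);E]\le\mu(A)$, the Neyman–Pearson lemma shows that $\{Y(r^2)\ge-r\Phi^{-1}(\mu(A))\}$ has the largest probability. This is (4.1). ∎

Next we show that boundaries are the most efficient tests.

**Lemma 4.2.** *Let $N$ be a test.*

*(a) If $g$ is a boundary with $\mathbb P[N_g\le c]\le\mathbb P[N\le c]$ for all $c$, then $\pi(g)\le\ell(N)$.*

*(b) For $\varepsilon>0$ there is a boundary $g$, equal to $+\infty$ outside $\{\varepsilon,2\varepsilon,\dots\}$, such that $\pi(g)\le\ell(N)$ and $\mathbb P[N_g>j\varepsilon]=\mathbb P[N>j\varepsilon]$ for all $j\ge1$.*

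*Proof.* (a) Suppose first that $g=+\infty$ outside a finite set $0<s_1<\dots<s_n$. Put $s_0=0$ and $f_0=\tilde f_0=1_{[0,\infty)}$. For $j\ge1$, let
$$f_j(y)=\mathbb P[N_g>s_j,\,Y(s_j)\le y],\qquad\tilde f_j(y)=\mathbb P[N>s_j,\,Y(s_j)\le y],$$
and let $\nu_j$ be the law of $Y(s_j)-Y(s_{j-1})$. At time $s_j$, the test $N_g$ stops the highest of the surviving paths. Therefore
$$f_j=(f_{j-1}*\nu_j)\wedge\mathbb P[N_g>s_j],\qquad\tilde f_j\le(\tilde f_{j-1}*\nu_j)\wedge\mathbb P[N>s_j].$$
By induction, $\tilde f_n\le f_n$. Since $L(s)=e^{-Y(s)+s/2}$, optional stopping gives
$$1-\ell(N)\le\mathbb E[L(s_n);N>s_n]=e^{s_n/2}\!\int e^{-y}\tilde f_n(y)\,dy\le e^{s_n/2}\!\int e^{-y}f_n(y)\,dy=1-\pi(g).$$

For general $g$, take a countable dense subset of $\{(s,y):s>0,\ y\ge g(s)\}$, and let $I$ be its set of time coordinates. Let $g_n$ equal $g$ on the first $n$ points of $I$ and $+\infty$ elsewhere. Then $N_{g_n}\ge N_g$, and so $\pi(g_n)\le\ell(N)$.

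It remains to see that $\pi(g_n)\uparrow\pi(g)$. The supremum of $W-g$ over $[1/j,j]$ is the sum of $W(1/j)$ and an independent extended real variable, so it is almost surely nonzero. Hence, almost surely, if $W$ reaches $g$ at a positive time, it strictly exceeds $g$ at some positive time. By density and the continuity of $W$, it then does so at a time in $I$.

(b) The law of $Y(j\varepsilon)$ on $\{N_g>(j-1)\varepsilon\}$ has no atoms. We can therefore choose $g(j\varepsilon)\in[-\infty,\infty]$ recursively so as to match the prescribed probabilities. Now apply (a). ∎

To turn tests into strategies, we need a class of smooth targets. Let $\mathbf b:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous, let $\Sigma:[0,T]\to\mathbb R^{n\times d}$ be continuously differentiable, and let $O\subset\mathbb R^n$ be an open set containing $z_0$. For each continuous path $\omega$, let $Z^\omega$ solve
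$$dZ=\mathbf b(Z)\,dt+\Sigma(t)\,d\omega,\qquad Z(0)=z_0,$$
where the last integral is defined by parts. Let $\zeta(\omega)$ be the minimum of $T$ and the exit time of $Z^\omega$ from $O$. We call $A$ *regular* if, for some such data, there is $h\in C^{1,2}([0,T)\times O)$ with $0<h<1$ such that
$$h_t+\mathbf b\cdot\nabla h+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2h)=0,\qquad\lim_{t\uparrow\zeta(\omega)}h(t,Z^\omega(t))=1_A(\omega)\quad\text{for }\mu\text{-a.e. }\omega.\tag{4.2}$$
Then $h(0,z_0)=\mu(A)$, and the complement of $A$ is regular with the function $1-h$.

The peg is regular with $\mathbf b=b_0$, $\Sigma=\sigma$, and $O=D$. Indeed, the differential equation follows from interior parabolic regularity, and $0<h<1$ follows from Girsanov's theorem. Before $\zeta$, the process $h(t,Z(t))$ coincides with the conditional probability of $A$. This Brownian martingale is continuous and equals $1_A$ at $\zeta$.

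The following proposition is the central step.

**Proposition 4.3.** *Let $A$ be regular, and let $g$ be a boundary with $g(0)>0$ and $\pi(g)=\mu(A)$. Then the system*
$$\begin{gathered}dZ=\mathbf b(Z)dt+\Sigma(dB+v\,dt),\qquad dC=|v|^2dt,\qquad d\Xi=v\cdot(dB+v\,dt),\\ v=\frac{\Sigma^\top\nabla h(t,Z)}{H_y(C,\Xi)},\end{gathered}\tag{4.3}$$
*started at $(z_0,0,0)$, has a unique maximal strong solution. Put $v=0$ after its lifetime. With the Brownian motion $W$ of Lemma 4.1, we have $\mathcal E_A=N_g$ almost surely.*

*Proof.* *Step 1: the function $H$.* Extend $g$ by $+\infty$ to negative times. The set $U_0=\{(s,y):y<g(s)\}$ is open and contains $(0,0)$. By the strong Markov property, $H$ is given in each small rectangle in $U_0$ by the caloric Poisson integral of its boundary values. So $H$ is smooth on $U_0$ and satisfies $H_s+\frac12H_{yy}=0$ there. Clearly $H_y\ge0$.

Run a driftless Brownian motion from any point of $U_0$. Until it hits $g$, the value of $H$ along its path is the conditional probability of hitting $g$. By the continuity and convergence of bounded Brownian martingales,
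$$H\text{ tends to }1_{\{g\text{ is hit}\}}\text{ as time increases to the (possibly infinite) hitting time.}\tag{4.4}$$

We use the strong maximum principle [12, Chapter 2] in the following form. If a solution of the above heat equation attains its extremum over $U_0$ at a point, then it is constant along all paths in $U_0$ that start there and have nondecreasing time coordinate. If $H(s,y)=1$ at a point of $U_0$ with $s\ge0$, it follows that $H(s,\cdot)\equiv1$, and so $\pi(g)=1$. This is excluded. Thus $0<H<1$ on
$$U=\{(s,y)\in U_0:s\ge0,\ H(s,y)>0\}.$$

Moreover, $H_y>0$ on $U$. Indeed, $H_y$ solves the same heat equation. If it vanished at a point of $U$, it would vanish at all points reachable from there. These form a union of horizontal half-lines or lines, so $H_{yy}$ and $H_s$ would vanish there too. By Itô's formula, $H$ would be constant along the Brownian path, which contradicts (4.4).

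*Step 2: the exit from $U$.* Let $N^\circ$ be the exit time of $(s,Y(s))$ from $U$. If $N^\circ=\infty$, then $N_g=\infty$. We claim that, almost surely on $\{N^\circ<\infty\}$, the limit $\Lambda=\lim_{s\uparrow N^\circ}H(s,Y(s))$ exists and
$$\text{either }\Lambda=1\text{ and }N_g=N^\circ,\qquad\text{or }\Lambda=0\text{ and }N_g=\infty.\tag{4.5}$$
Consider first a driftless path. It leaves $U$ either by hitting $g$, in which case (4.4) applies, or at a point of $U_0$ where $H=0$. In the latter case it almost surely never hits $g$. The set of paths violating (4.5) is a countable union of events determined on bounded time intervals. On such intervals the laws of $Y$ and $W$ are equivalent, which proves the claim.

*Step 3: a conserved quantity.* The coefficients of (4.3) are continuous and locally Lipschitz in the state variables on $\mathcal O=[0,T)\times O\times U$. Hence there is a unique strong solution up to a lifetime $t^*\le T$, at which $(t,Z,C,\Xi)$ leaves every compact subset of $\mathcal O$. For $t<t^*$, Itô's formula and the two differential equations give
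$$dh(t,Z)=\Sigma^\top\nabla h\cdot(dB+v\,dt)=H_y\,v\cdot(dB+v\,dt)=dH(C,\Xi).$$
Both processes start at $\mu(A)$, and $\Xi(t)=Y(C(t))$ by Lemma 4.1. Therefore
$$h(t,Z(t))=H\big(C(t),Y(C(t))\big),\qquad t<t^*.\tag{4.6}$$
Also, $(s,Y(s))\in U$ for all $s<C(t^*)$, so that $C(T)=C(t^*)\le N^\circ$.

*Step 4: the market and the test end together.* If $C(t^*)=\infty$, then $\mathcal E_A=\infty=N_g$. Suppose now that $C(t^*)<\infty$. Then $Z=Z^{B^v}$, and $(t,Z,C,\Xi)$ converges as $t\uparrow t^*$ to a point outside $\mathcal O$. So at least one of the equalities
$$t^*=\zeta(B^v),\qquad C(t^*)=N^\circ$$
holds. We show that each implies the other.

By (4.1), the path $B^v$ almost surely avoids any given $\mu$-null set on $\{C(T)<\infty\}$. Hence the first equality and (4.2) imply that both sides of (4.6) tend to $1_A(B^v)$. Since $H$ is continuous on $U$ with values in $(0,1)$, the second equality follows. Conversely, the second equality and (4.5) imply that both sides tend to $\Lambda\in\{0,1\}$. Since $h$ is continuous on $[0,T)\times O$ with values in $(0,1)$, the first equality follows.

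Thus $C(T)=N^\circ$ and $1_A(B^v)=\Lambda$. Now (4.5) yields $\mathcal E_A=N_g$. ∎

*Proof of Theorems 2.1 and 2.5.* Proposition 4.3 gives the assertion on (2.3). Lemma 4.1 gives (a)⇒(b), and Lemma 4.2(a) gives (b)⇒(c). The test $N_{g_F}$ gives (c)⇒(b). It remains to prove (b)⇒(a) for an arbitrary Borel set $A$.

We first approximate $A$. Take $\mathbf b=0$, $z_0=0$, $O=\mathbb R^{(j+1)d}$, and $\Sigma(t)=(I_d,tI_d,\dots,t^jI_d)^\top$. The covariance matrix $\int_t^T\Sigma\Sigma^\top ds$ is nonsingular for $t<T$. So every set $\{Z^\omega(T)\in E\}$ with $E$ Borel and measure in $(0,1)$ is regular, with $h(t,z)=\mathbb P[z+\int_t^T\Sigma\,dB\in E]$. Polynomials are dense in $L^2[0,T]$, so such sets approximate $A$ in measure. After a small adjustment of $E$, we obtain regular sets $A_n$ with $\mu(A_n)=p$ and $\mu(A_n\triangle A)\to0$.

Let $N$ be as in (b), and take the boundary of Lemma 4.2(b) with $\varepsilon=1/n$. Its level depends continuously on $g(\varepsilon)$ and tends to $1$ as $g(\varepsilon)\downarrow-\infty$. We can thus lower $g(\varepsilon)$ until $\pi(g)=p$, which only decreases $N_g$. Proposition 4.3 then yields a strategy $v_n$ whose cost $E_n$ for the target $A_n$ satisfies
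$$\mathbb P[E_n\le c+1/n]\ge F(c),\qquad c\ge0.$$

Now we pass to the limit. For $k\in\mathbb N$, let $t_{n,k}$ and $v_n^k$ be the stopping time and the stopped control from the proof of Lemma 4.1. The variable $v_n^k$ lies in the ball of radius $\sqrt k$ in $L^2$, which is compact and metrizable in the weak topology. Also, $E_n$ lies in the compact space $[0,\infty]$. By the theorems of Prokhorov and Skorokhod, we may assume that, along a subsequence,
$$\big(B_n,E_n,(v_n^k,t_{n,k})_k\big)\longrightarrow\big(B,E,(v^k,t_{\infty,k})_k\big)\qquad\text{almost surely}.$$
Here $B_n$ is the Brownian motion belonging to $v_n$. The primitives of $v_n^k$ converge uniformly. Hence the increments of $B$ after $t$ are independent of the paths of $B$ and of all $\int_0^\cdot v^kds$ up to $t$. So $B$ is a Brownian motion in the usual augmentation of the filtration generated by these processes. We have $v^k=v^{k+1}1_{[0,t_{\infty,k}]}$ almost everywhere. Thus $v=\lim_kv^k$ has a progressively measurable version and is a strategy.

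On $\{E<k\}$ we have $v=v^k$, and $\int_0^T|v|^2dt\le E$ by weak lower semicontinuity. On this event, the paths $B_n+\int_0^\cdot v_n^kdt$ eventually belong to $A_n$ and converge uniformly to $B^v$. For a closed set $A'\subset A$, Fatou's lemma and (4.1), applied to $A_n\setminus A'$, therefore give
$$\mathbb P[E<k,\ B^v\notin A']\le\Phi\big(\Phi^{-1}(\mu(A\setminus A'))+\sqrt k\big).$$
By inner regularity of $\mu$, the right-hand side can be made arbitrarily small. Hence $\mathcal E_A\le E$ almost surely. The portmanteau theorem gives $\mathbb P[E\le c']\ge F(c)$ for all $c'>c$, and (a) follows.

For (2.7), the upper bound is (4.1). For the lower bound, consider the boundary
$$g(r^2)=-r\Phi^{-1}(p),\qquad g(s)=+\infty\quad\text{for }s\ne r^2.\tag{4.7}$$
It has $\pi(g)=p$ and $\mathbb P[N_g=r^2]=\Phi(\Phi^{-1}(p)+r)$. Apply (b)⇒(a) and stop the resulting control at energy $r^2$. Finally, Proposition 4.3 with (4.7) and the targets $A_n$ gives controls $v_n$ adapted to $B$, with energy at most $N^\circ=r^2$. By (4.1), $\mathbb P[B^{v_n}\in A_n\setminus A]\to0$, so these controls approach the maximum. ∎

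*Proof of Corollary 2.3.* (a) For the boundary (4.7), we have $U=[0,r^2)\times\mathbb R$ and
$$H(s,y)=\Phi\Big(\frac{y+r\Phi^{-1}(p)}{\sqrt{r^2-s}}\Big),\qquad H_y=\frac{\Phi'(\Phi^{-1}(H))}{\sqrt{r^2-s}}.$$
By (4.6), the feedback (2.3) becomes (2.5). Step 4 above shows that its lifetime is $\zeta$ and that $C(T)=N^\circ=r^2$. Optimality follows from (4.1).

(b) Write the strong solution from (a) as a functional $\mathbf v(B)$ of the noise. The set $A'$ of noise paths for which it holds the peg has measure $\Phi(\Phi^{-1}(p)+r)$. The process $B^w$ is a Brownian motion under an equivalent measure. By pathwise uniqueness, the feedback (2.5) therefore produces the control $\mathbf v(B^w)$ under attack. Its energy is $r^2$, and the peg survives exactly when $B^w\in A'$. Applying (4.1) to $w$ and the complement of $A'$ gives the first assertion.

The speculator's feedback is the strategy from (a) for the regular set $A^c$, because $\Phi^{-1}(1-h)=-q$. By the same argument, the peg survives against it exactly when $B^v$ belongs to a fixed set of measure $\Phi(\Phi^{-1}(p)-\tilde r)$. Now apply (4.1) to $v$. ∎

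*Proof of Corollary 2.4.* We use the integral test for nondecreasing $\psi$. The probability that $W(s)\ge\sqrt s\,\psi(s)$ for arbitrarily large $s$ is zero if (2.6) holds and one otherwise [13, Sections 1.8 and 4.12]. The same is true along integer times [9].

Suppose that (2.6) holds. Let $g(s)=\sqrt s\,\psi(s)$ for $s\ge s_0$, and $g=+\infty$ before $s_0$. For large $s_0$ we have $\pi(g)\le p$. For $c\ge s_0$,
$$\mathbb P[N_g>c]\le\mathbb P[Y(c)<g(c)]=\Phi(\psi(c)-\sqrt c),$$
and Theorem 2.1 provides the strategy.

Conversely, suppose that such a strategy exists. Lemmas 4.1 and 4.2(b) give a boundary on the integers with $\pi(g)\le p$ and $\mathbb P[N_g>n]=\mathbb P[\mathcal E>n]$. Let $\Omega_n$ be the event that $W$ stays below $g$ up to time $n$. For large $n$ and all $z$, Girsanov's theorem yields
$$\mathbb P[\Omega_n,\ W(n)\ge z]\le e^{-z+n/2}\,\Phi(\psi(n)-\sqrt n)\le e^{-z+\sqrt n\psi(n)}.$$
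This is summable for $z=\sqrt n\,\tilde\psi(n)$, where $\tilde\psi=\psi+1/\psi$. So $W(n)<\sqrt n\,\tilde\psi(n)$ eventually, almost surely on $\bigcap_n\Omega_n$. That event has probability at least $1-p>0$. The function $\tilde\psi$ is nondecreasing, so it must satisfy (2.6). The integrands for $\psi$ and $\tilde\psi$ are comparable, which completes the proof. ∎

*Proof of Theorem 2.6.* Put $y=R/\kappa$, $G=\sigma\varphi'/\varphi$, and $\Gamma(t)=\int_0^tG(X)^2ds$. We write $p_T$ for the baseline survival probability with horizon $T$. By Sturm–Liouville theory, $\varphi\in C^2(\overline D)$, $\varphi'(\beta_\pm)\ne0$, and $T^{-1}\log p_T\to-\lambda$. Before $X$ leaves $D$,
$$d\log\varphi(X)=\big(-\lambda-\tfrac12G^2+Gv\big)\,dt+G\,dB.\tag{4.8}$$

(a) The left-hand side of the equation for $m$ is convex, vanishes at $0$, and tends to infinity. So the positive root exists and is unique.

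For the upper bounds, let $j>0$, $k=j/(j+1)$, and $v=(j+1)G(X)$. By (4.8),
$$M(t)=\varphi(X(t))^{-j}\exp\big(\tfrac k2C(t)-j\lambda t\big)$$
is $\varphi(x)^{-j}$ times the stochastic exponential of $-j\int G\,dB$. A nonnegative local martingale has bounded paths, so $X$ never leaves $D$.

If $\rho=0$, take $j=m$. On $\{\tau_R<\infty\}$ we have $C(\tau_R)=y+a\tau_R$, and hence $M(\tau_R)\ge e^{ky/2-\theta\tau_R}$. Therefore
$$\Psi=\mathbb E[e^{-\theta\tau_R}]\le\varphi(x)^{-m}e^{-ky/2}.$$
If $\rho>0$, apply the maximal inequality to $M$. Outside an event of probability at most $\varphi(x)^{-j}e^{-kz/2}$, we have $C(t)\le z+2\lambda(j+1)t$ for all $t$. The discounted cost then never exceeds $\kappa(z+2\lambda(j+1)/\rho)$. Choose $z$ so that this equals $R$. This gives $\limsup R^{-1}\log\Psi\le-k/(2\kappa)$, and $k\uparrow1$ as $j\uparrow\infty$.

For the lower bounds, note that $\tau_R>T$ implies $\mathcal E\le e^{\rho T}(y+aT)$. By (4.1), every strategy satisfies
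$$\Psi(u,R)\ge e^{-\theta T}\,\Phi\Big(-\Phi^{-1}(p_T)-e^{\rho T/2}\sqrt{y+aT}\Big).\tag{4.9}$$
If $\rho>0$, let first $R\uparrow\infty$ and then $T\downarrow0$. If $\rho=0$, put $k=m/(m+1)$. The equation for $m$ gives
$$\tfrac k2\big(2\lambda(m+1)^2-a\big)=\lambda m^2+\theta>0.$$
Choose $T=y/(2\lambda(m+1)^2-a)$. Then $\sqrt{y+aT}=(m+1)\sqrt{2\lambda T}$, while $-\Phi^{-1}(p_T)\sim\sqrt{2\lambda T}$. The logarithm of the right-hand side of (4.9) is thus asymptotic to $-(\theta+\lambda m^2)T=-ky/2$.

(b) We use the following facts from [22, Theorem 2.2 and Proposition 2.3]. Under $\widehat u$, the rate stays in $D$ and has drift $-\sigma^2V_0'(X)$. Here $V_0$ is asymptotic to $-\log\operatorname{dist}(\cdot,\partial D)$ at the boundary and solves
$$-V_0''+(V_0')^2+\frac{2(\rho+\theta)}{\sigma^2}V_0=f$$
for a bounded function $f$.

Then $\chi=e^{-V_0}$ solves the linear equation $\chi''=(f-2(\rho+\theta)\sigma^{-2}V_0)\chi$, whose coefficient is integrable on $D$. Its right-hand side is bounded, $\chi(\beta_\pm)=0$, and $\chi'(\beta_\pm)\ne0$ by uniqueness for the initial value problem. So both $\chi'/\chi$ and $\varphi'/\varphi$ equal $1/(z-\beta_\pm)+O(1)$ as $z\to\beta_\pm$. The normalized control $\widehat v=\sigma\chi'/\chi-b_0/\sigma$ therefore differs from $G$ by a bounded function.

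For the upper bound, fix $\delta\in(0,1/4)$. Outside an event of probability at most $e^{-z/2}$, we have $-\int_0^tG\,dB\le z+\Gamma(t)/4$ for all $t$. Also, $G\widehat v\ge(1-\delta)G^2-\text{const}$. Since $\varphi\le1$, equation (4.8) then gives
$$(\tfrac14-\delta)\Gamma(t)\le z+c_\delta(1+t),\qquad t\ge0,$$
for a constant $c_\delta$. Moreover, $C(t)\le(1+\delta)\Gamma(t)+c_\delta't$. The discounted cost is thus at most $\kappa(1+\delta)z/(\frac14-\delta)$ plus a constant. Letting $\delta\downarrow0$, we obtain $\limsup R^{-1}\log\Psi(\widehat u,R)\le-1/(8\kappa)$.

For the lower bound, fix $T>0$ and remove the bounded drift $\widehat v-G$ on $[0,T]$ by Girsanov's theorem. Under the resulting measure $\mathbb Q$, the rate follows (2.1) with $v=G$. For large $c$, let $\varsigma$ be the first time at which $\varphi(X)=1/c$. Up to $\varsigma$, the density of this law with respect to the baseline law is $e^{\lambda t}\varphi(X(t))/\varphi(x)$. Hence
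$$\mathbb Q[\varsigma\le T/2]\ge(1-p_{T/2})/c .$$
After $\varsigma$, equation (4.8) gives
$$\log\varphi(X(t))\le-\log c+W(s)+s/2,\qquad s=\Gamma(t)-\Gamma(\varsigma),$$
for a Brownian motion $W$ independent of $\mathcal F_\varsigma$. By Girsanov's theorem and the reflection principle, the event that $W(s)+s/2\le1$ for all $s\le c$ has probability at least a constant times $c^{-3/2}e^{-c/8}$. On this event, $\varphi(X)\le e/c$ as long as $s\le c$. For large $c$ this forces $G(X)^2\ge2c/T$, so $s$ reaches $c$ within time $T/2$. Thus
$$\mathbb Q[\Gamma(T)\ge c]\ge e^{-c/8-O(\log c)}.$$

The density $d\mathbb Q/d\mathbb P$ has moments of all orders, so Hölder's inequality gives $\mathbb P[\Gamma(T)\ge c]\ge e^{-c/8-o(c)}$. The same bound holds for $C(T)$, because $\sqrt{C(T)}-\sqrt{\Gamma(T)}$ is bounded. Finally,
$$\Psi(\widehat u,R)\ge e^{-\theta T}\,\mathbb P\big[C(T)>e^{\rho T}(y+aT)\big].$$
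Letting first $R\uparrow\infty$ and then $T\downarrow0$ completes the proof. ∎
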